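# Dimension Reduction in $\ell_1$ Below the Euclidean Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**— How small a distortion can be achieved when $n$ points of $\ell_1$ are mapped into $\ell_1^k$? Passing through Hilbert space gives distortion $O(\sqrt{\log n})$ with $k=O(\log n)$, and that route gains nothing from further dimensions. The known lower bound, $\Omega(\sqrt{\log n/\log k})$, does decrease with $k$. We prove an upper bound that also decreases by a power of $\log k$. For $(\log n)^C\le k\le\exp((\log n)^{2/3}/\log\log n)$, every $n$ point subset of $\ell_1$ embeds into $\ell_1^k$ with distortion $O(\sqrt{\log n}\,(\log\log k/\log k)^{1/4})$. In the same range we obtain distortion $O(\sqrt{\log n/\log k})$ if $O(\log^2k\log\log k)$ distance scales at each point may be contracted further. The gap to the lower bound is narrowed but not closed, and our range does not include constant distortion.

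The proof repeatedly perturbs a monotone function on the cube, and uses random walks to smooth the few scales that the perturbations miss.

**Keywords**- dimension reduction, metric embedding

## 1. INTRODUCTION

Let $X$ be a set of $n$ points in $\ell_1$. A map $f:X\to\ell_1^k$ has *distortion* at most $D$ if, after rescaling, all $x,y\in X$ satisfy
$$\|x-y\|_1/D\le\|f(x)-f(y)\|_1\le\|x-y\|_1 .$$
We study the least $D$ that can be guaranteed for given $n$ and $k$. In $\ell_2$, the Johnson-Lindenstrauss Lemma [12] gives constant distortion in dimension $O(\log n)$. In $\ell_p$ with fixed $1<p<\infty$, dimension $n^{o(1)}$ was recently shown to suffice [21]. See [17] for a survey of the area.

No such result holds in $\ell_1$. Brinkman and Charikar [7] proved that some sets require $D=\Omega(\sqrt{\log n/\log k})$, and Lee and Naor [16] gave a short geometric proof. Andoni, Charikar, Neiman and Nguyen [1] showed that distortion $1+\epsilon$ can require $n^{1-O(1/\log(1/\epsilon))}$ dimensions. Regev [22] derived both bounds from an entropy inequality.

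The published upper bounds for general sets lie at the two ends of the tradeoff. With $k=O(n/\epsilon^2)$ one gets distortion $1+\epsilon$ [19], [23]. With $k=O(\log n)$ one embeds $X$ into Hilbert space, reduces the dimension there, and returns to $\ell_1$. By Chang, Naor and Ren [10], improving on Arora, Lee and Naor [2], this costs $O(\sqrt{\log n})$. The Hamming cube shows that no route through Hilbert space does better. For series-parallel metrics, Brinkman, Karagiozova and Lee [8] matched the lower bound of [7]. For general subsets of $\ell_1$, we know of no published bound below $\sqrt{\log n}$ for any $k\le n^{0.99}$. We show that the Euclidean bound can be improved by a power of $\log k$, starting from polylogarithmic dimension.

**Theorem 1.** *There is an absolute constant $C$ such that whenever*
$$(\log n)^C\le k\le\exp\big((\log n)^{2/3}/\log\log n\big),\tag{1}$$
*every $n$ point subset of $\ell_1$ embeds into $\ell_1^k$ with distortion*
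$$O\Big(\sqrt{\log n}\,\Big(\frac{\log\log k}{\log k}\Big)^{1/4}\Big).$$

For example, if $\log k=(\log n)^\gamma$ with fixed $0<\gamma<2/3$, the distortion is $(\log n)^{1/2-\gamma/4+o(1)}$. This is halfway, in the exponent, between the Euclidean bound and the lower bound $(\log n)^{1/2-\gamma/2}$. We have not been able to close the remaining gap. We can, however, confine it to a few scales.

**Theorem 2.** *Assume (1), and let $X$ be an $n$ point subset of $\ell_1$. There is a $1$-Lipschitz map $f:X\to\ell_1^k$, and for each $y\in X$ a set $E_y$ of $O(\log^2k\log\log k)$ integers, such that*
$$\|f(x)-f(y)\|_1\ge\Omega\big(\sqrt{\log k/\log n}\big)\,\|x-y\|_1$$
*whenever $x\ne y$ and $\lfloor\log_2\|x-y\|_1\rfloor\notin E_y$.*

### 1.1. Techniques

We use the notion of *stretch* [11], [7], [1]. It suffices to find a distribution over line embeddings that preserves distances on average and never expands a distance by much more than $k^{\Omega(1)}$. The lower bounds of [7], [1] show that stretch accumulates over the levels of a recursive graph. Our embedding lets it accumulate over blocks of scales, and in return the average expansion stays bounded.

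We place $X$ in a weighted cube and start from the weighted sum of the coordinates. For each block of scales, from coarse to fine, we add a random perturbation of mean zero. Each partial derivative of the perturbation is usually smaller than the corresponding derivative of the current function. The derivatives therefore keep their signs, apart from a small error, and their expected absolute values stay bounded. With $M$ blocks, each block accounts for a volume growth of only $n^{1/M}$. The theorem of [10] then separates its pairs at cost $\sqrt{(\log n)/M}$, up to a factor $\sqrt{\log M}$. The closest precedent is the random walk construction of [8], which relies on the series-parallel structure.

This process needs gaps between consecutive blocks, so it misses $M$ short ranges of scales at each point. We treat each such range by the hashing method of [14], and make the hash Lipschitz by smoothing it at a finer scale. The smoothing follows Ball's duality method [4], with the Carne-Varopoulos bound [9], [24] supplying a dependence on the local growth. It takes place in Hilbert space, and a coordinatewise nonlinearity converts the estimate back to $\ell_1$. That conversion is taken from the recent solutions of Ball's extension problem [18], [20]. The missed ranges cost about $\sqrt{M\log n/\log k}$ in total, and balancing the two costs gives the exponent $1/4$.

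### 1.2. Organization

Section 2 relates stretch to dimension and records the tools we use. Section 3.1 states the two main lemmas and derives both theorems from them. Sections 3.2 and 3.3 construct the perturbations, and Section 3.4 treats the missed scales. Section 4 proves the smoothing lemma, which holds for every finite metric space.

## 2. PRELIMINARIES

Logarithms are natural unless a base is shown, and $L=\log n$. We write $a\lesssim b$ for $a=O(b)$ with an absolute constant. We assume that $n$ exceeds a large absolute constant, since otherwise (1) is empty for large $C$.

Every finite $\ell_1$ metric is a nonnegative combination of cut metrics. So we may assume that $X\subseteq\{0,1\}^\Omega$ for a finite set $\Omega$ with weights $\mu_\omega>0$, and that the metric is
$$d(z,z')=\sum_\omega\mu_\omega|z_\omega-z'_\omega| .$$
We use this metric on the whole cube $Q=[0,1]^\Omega$. Balls $B(z,r)$ are closed and contain only points of $X$. For positive $w=(w_\omega)$, let $d_w$ be the metric with weights $\mu_\omega w_\omega$. Put $\nabla_\omega=\mu_\omega^{-1}\partial/\partial z_\omega$, so that for smooth $\Phi$,
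$$\Phi(z)-\Phi(z')=\int_0^1\sum_\omega\mu_\omega(z_\omega-z'_\omega)\,\nabla_\omega\Phi\big(z'+\lambda(z-z')\big)\,d\lambda.\tag{2}$$

**Definition 1.** A random function $F:X\to\mathbb R$ has *expansion* $\alpha$ and *stretch* $s$ if for all $x,y\in X$,

1) $\mathbb E|F(x)-F(y)|\le\alpha\, d(x,y)$, and
2) $|F(x)-F(y)|\le s\, d(x,y)$ in every outcome.

It *separates* the pair $x,y$ if $\mathbb E|F(x)-F(y)|\ge d(x,y)$.

Stretch is converted to dimension by sampling, as in [11].

**Claim 1.** *Suppose $F$ has expansion $\alpha\ge1$ and stretch $s$, and $k\ge24sL$. Then there is a $2\alpha$-Lipschitz map $f:X\to\ell_1^k$ with $\|f(x)-f(y)\|_1\ge d(x,y)/2$ for every separated pair.*

*Proof:* Let $f=(F_1,\dots,F_k)/k$, where the $F_i$ are independent copies of $F$. By the Chernoff bound, each of the at most $n^2$ required inequalities fails with probability at most $e^{-k/(8s)}\le n^{-3}$. ■

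We use standard padded partitions [5], [13]. For every $R>0$, a metric space with at most $n$ points has a random partition into clusters of diameter at most $R$, such that each ball of radius $\Omega(R/L)$ lies in one cluster with probability at least $1/2$.

We also use the following special case of [10, Theorem 1], which refines the work of Arora, Rao and Vazirani [3].

**Theorem 3** ([10]). *There are absolute constants $0<c_0\le1$ and $C_0\ge4$ with the following property. For every finite $\ell_1$ metric $(P,d)$ and $\tau>0$ there is a random nonempty set $Z_\tau\subseteq P$ such that, whenever $d(x,y)\ge\tau$,*
$$\Pr\Big[x\in Z_\tau\text{ and }d(y,Z_\tau)\ge\frac{c_0\tau}{\sqrt{1+g}}\Big]\ge c_0,\qquad g=\log_2\frac{|B_P(y,C_0\tau)|}{|B_P(y,\tau/C_0)|}.$$

The next lemma is measured descent [13], [15], restricted to a range of volumes. We include the proof because we need real-valued Lipschitz functions. Put $C_1=2C_0$.

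**Lemma 2.** *Let $(P,d)$ be a finite $\ell_1$ metric and $0<m\le|P|$. There is a random $1$-Lipschitz function $h:P\to\mathbb R$ such that, whenever $|B_P(y,d(x,y)/C_1)|\ge m$,*
$$\mathbb E|h(x)-h(y)|^2\gtrsim\frac{d(x,y)^2}{\log(2|P|/m)}.$$

*Proof:* Fix a Lipschitz function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[1/C_0,C_0]$ and vanishes outside $[1/(2C_0),2C_0]$. For each integer $j\ge1$ with $m<2^j\le2|P|$ we define two functions.

If $2^j\le|P|$, let $r_j(z)$ be the least $r$ with $|B_P(z,r)|\ge2^j$. This function is $1$-Lipschitz. With independent signs $\sigma_\tau$, put
$$h_j(z)=\sum_{\tau\in2^{\mathbb Z}}\sigma_\tau\,\theta(r_j(z)/\tau)\min\{d(z,Z_\tau),\tau\}.$$
If $2^j>|P|$, put $h_j=0$. Each term is $O(1)$-Lipschitz, and $O(1)$ terms are nonzero at each point. So $h_j$ is $O(1)$-Lipschitz.

As in [6], let $h_j'$ be the distance to a random set that contains each point independently with probability $2^{-j}$. Put $h_j'=0$ if this set is empty.

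Fix a pair $x\ne y$ satisfying the hypothesis. Take $\tau\in2^{\mathbb Z}$ with $\tau\le d(x,y)<2\tau$, and let $g$ be as in Theorem 3. Note that $|B_P(y,\tau/C_0)|\ge m$.

Suppose $g\ge2$. Then at least $g/2$ of our indices $j$ satisfy $|B_P(y,\tau/C_0)|<2^j\le|B_P(y,C_0\tau)|$. For each of them $\theta(r_j(y)/\tau)=1$, so $\mathbb E|h_j(x)-h_j(y)|^2\ge c_0^3\tau^2/(1+g)$.

Suppose $g<2$. Take $j$ with $2^{j-1}\le|B_P(y,\tau/C_0)|<2^j$. The ball $B_P(x,\tau/2)$ is disjoint from $B_P(y,\tau/C_0)$ and has at most $2^{j+2}$ points. With constant probability the random set misses the first ball and meets the second. Then $|h_j'(x)-h_j'(y)|\ge\tau/4$.

In both cases the expected squared differences, summed over all our functions, total $\Omega(\tau^2)$. There are $O(\log(2|P|/m))$ functions. Pick one uniformly and divide it by an absolute constant. ■

## 3. THE UPPER BOUND

### 3.1. Proof Overview

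Fix an integer $M$ and a power of two $\Lambda$ such that
$$3\le M\le L,\qquad\Lambda\ge(LW)^{11},\qquad\text{where }W=4e^{M/\log M}.\tag{3}$$
For $1\le t\le M$ and $z\in Q$, let $\rho_t(z)$ be the least $r$ with $|B(z,r)|\ge n^{t/M}$. These functions are positive, $1$-Lipschitz, and nondecreasing in $t$. Put $C_2=320C_1$, and let $\rho_0$ be the constant $\min_{x\ne y}d(x,y)/C_2$.

**Definition 2.** An ordered pair $(x,y)$ of distinct points is *regular* if, for some $0\le t<M$,
$$C_2\rho_t(y)\le d(x,y)\le\rho_{t+1}(y)/\Lambda.$$
It is *critical* if, for some $1\le t\le M$,
$$\rho_t(y)/\Lambda<d(x,y)<C_2\rho_t(y).$$

Every pair is regular or critical. Indeed, $C_2\rho_0\le d(x,y)\le\rho_M(y)$, and it suffices to consider the largest $t$ with $\rho_t(y)<d(x,y)$.

**Lemma 3.** *Under (3), there is a random function that separates all regular pairs, with expansion $O(\sqrt{L\log M/M})$ and stretch $O(L\Lambda)$.*

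**Lemma 4.** *Under (3), there is a random function that separates all critical pairs, with expansion $O(M+\sqrt{ML/\log\Lambda})$ and stretch $O(L^2\Lambda^4)$.*

We first deduce the theorems. Put $S=\log k$, take $C\ge220$ in (1), and let $\Lambda$ be the largest power of two not exceeding $k^{1/7}$. Since $L^{11}\le k^{1/20}$, the condition on $\Lambda$ in (3) holds whenever $W^{11}\le k^{1/20}$. The two stretches sum to at most $\Lambda^5$, and $24\Lambda^5L\le k$, so Claim 1 will apply.

For Theorem 1, take $M=\lceil\sqrt{S\log S}\rceil$. Then $W=k^{o(1)}$ and (3) holds. Add the functions of Lemmas 3 and 4, multiplying one by an independent random sign. Since $(|a+b|+|a-b|)/2=\max\{|a|,|b|\}$, the sum separates every pair. By (1) we have $MS\le L$, that is, $M\le\sqrt{ML/S}$. The expansion is therefore at most a constant times
$$\sqrt{\frac{L\log M}{M}}+\sqrt{\frac{ML}{S}}\lesssim\sqrt L\,\Big(\frac{\log S}{S}\Big)^{1/4}.$$
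Claim 1 gives Theorem 1.

For Theorem 2, take $M=\lfloor cS\log S\rfloor$ with $c>0$ a small absolute constant. Again (3) holds. Lemma 3 and Claim 1 give distortion $O(\sqrt{L/S})$ on regular pairs. For each $y$, the critical distances occupy $O(M\log\Lambda)=O(S^2\log S)$ dyadic scales. This gives Theorem 2.

### 3.2. Smooth Extension to the Cube

The gradient of each perturbation must be nearly constant on the regions where later perturbations act. We therefore need a smooth form of Lipschitz extension whose resolution may vary from point to point.

**Claim 5.** *Let $0<w_\omega\le\bar w$ for all $\omega$. Let $P\subseteq X$ be nonempty, let $h:P\to\mathbb R$ be $1$-Lipschitz for $d_w$, and let $\epsilon_p>0$ for $p\in P$. Put $D_p(z)=d_w(z,p)+\epsilon_p$ and $D=\min_pD_p$. There is a twice continuously differentiable $\varphi:Q\to\mathbb R$ such that*

1) *$h(p)-D_p\le\varphi\le h(p)+4D_p$ for all $p\in P$, and $\varphi\ge2D$ if $h\equiv0$;*
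2) *$|\nabla_\omega\varphi|\le4w_\omega$;*
3) *$|\nabla_\omega\nabla_{\omega'}\varphi|\lesssim L\bar w^2/D$.*

*Proof:* Each $p$ is a vertex of $Q$, so $D_p$ is affine on $Q$, with $\nabla_\omega D_p=\pm w_\omega$. Let $q=\lceil\log_2n\rceil+3$, and define $\varphi(z)$ as the unique solution of
$$\sum_pu_p^q=4^q,\qquad u_p=\frac{(\varphi(z)-h(p))_+}{D_p(z)}.$$
The implicit function theorem gives the required smoothness. Clearly $u_p\le4$, which is the upper bound in 1).

Call $p$ *active* if $u_p\ge2$. The other points contribute at most $n2^q\le4^q/2$ to the sum, so the active points contribute at least $4^q/2$. For $p$ active and $p'$ arbitrary, the inequality $|h(p)-h(p')|\le D_p+D_{p'}$ gives
$$h(p')-D_{p'}+D_p\le h(p)+2D_p\le\varphi\le h(p')+4D_{p'}.$$
This proves the rest of 1). It also shows that $D_p\le5D$ for active $p$.

Differentiating the defining equation gives
$$\nabla_\omega\varphi=\frac{\sum_p\lambda_pu_p\nabla_\omega D_p}{\sum_p\lambda_p},\qquad\lambda_p=\frac{u_p^{q-1}}{D_p},$$
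and 2) follows.

The active points show that $\sum_p\lambda_p\ge4^q/(40D)$. Splitting into active and inactive points also gives $\sum_pu_p^{q-2}\le4^q$. Where $u_p>0$ we have $|\nabla_{\omega'}u_p|\le8\bar w/D$. Hence
$$\sum_p\big(|\nabla_{\omega'}\lambda_p|+|\nabla_{\omega'}(\lambda_pu_p)|\big)\lesssim q4^q\bar w/D^2.$$
The quotient rule now gives 3). ■

### 3.3. Regular Pairs

*Proof of Lemma 3:* Put
$$\kappa=(50\log M)^{-1/2},\qquad\Gamma=L^7W^2,\qquad N=\lceil L^2\rceil.$$
We define random functions on $Q$ by
$$\Phi_M(z)=\sum_\omega\mu_\omega z_\omega,\qquad\Phi_t=\Phi_{t+1}+\kappa b_t\quad(t=M-1,\dots,0),$$
where $b_t$ is constructed below. Write $a_t(z,\omega)=\nabla_\omega\Phi_t(z)$, so that $a_M\equiv1$.

*Choosing the regions:* Fix $t$. For an integer $i$, let $\Delta_i=2^i/(L^2\Gamma)$ and
$$X_{t,i}=\{x\in X:\ 2^i\le\rho_{t+1}(x)<2^{i+1},\ \rho_t(x)\le\Delta_i\}.$$
Choose a residue class modulo $3$ uniformly. For each $i$ in that class, take a padded partition of $X_{t,i}$ with diameter $2^i/\Gamma$. These choices are independent of all earlier steps.

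The *core* of a cluster is the set of its points $x$ for which $B(x,9\Delta_i)\cap X_{t,i}$ lies in the cluster. Every point of every $X_{t,i}$ belongs to a core with probability at least $1/6$.

For a nonempty core $K$ with index $i$, let $U_K=\{z\in Q:d(z,K)\le4\Delta_i\}$. This set has diameter at most $2^{i+1}/\Gamma$. On it, $\rho_t\le5\Delta_i$ and $2^{i-1}<\rho_{t+1}<2^{i+2}$. The last inequality separates the sets $U_K$ with different indices. Cores with the same index are more than $9\Delta_i$ apart. So the sets $U_K$ of step $t$ are disjoint.

*Defining the perturbation:* Fix a core $K$ with index $i$, write $\Delta=\Delta_i$, and select $c\in K$ by a fixed rule. Define weights
$$w_\omega=\min\{W,\ |a_{t+1}(c,\omega)|+1/M\}\in[1/M,W].$$
The set $P=B(c,2^{i-1})$ has between $n^{t/M}$ and $n^{(t+1)/M}$ points. Apply Lemma 2 to $(P,d_w)$ with $m=n^{t/M}/2$, noting that $\log(2|P|/m)\lesssim L/M$. Draw independent samples $h_1,\dots,h_N$. Let $\varphi_1,\dots,\varphi_N$ be the functions given by Claim 5 with $\epsilon_p=\rho_t(p)/L^2$. Since $d_w\ge d/L^2$ and $\rho_t$ is $1$-Lipschitz, the function $D$ of that claim satisfies $D\ge\rho_t/L^2$.

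Apply Claim 5 once more, to the set $K$ with unit weights, $h\equiv0$ and $\epsilon_p=\Delta$. The resulting function $\delta$ is at most $8\Delta$ within distance $\Delta$ of $K$, and at least $10\Delta$ outside $U_K$. Fix a smooth $\theta:\mathbb R\to[0,1]$ with $|\theta'|\le1$ that equals $1$ below $8$ and $0$ above $10$. The cutoff $\chi=\theta(\delta/\Delta)$ satisfies $|\nabla_\omega\chi|\le4/\Delta$ and $|\nabla_\omega\nabla_{\omega'}\chi|\lesssim L/\Delta^2$.

Let $A=\Delta/(4M)$, and let $\vartheta_1,\dots,\vartheta_N$ be independent and uniform in $[0,2\pi]$. Put
$$\xi_l=\chi\cdot A\sin(\varphi_l/A+\vartheta_l),\qquad b_K=N^{-1/2}\sum_{l=1}^N\xi_l.$$
Finally, let $b_t=\sum_Kb_K$.

Given the earlier steps and the cores, the functions $\xi_l$ are independent, identically distributed and symmetric. In particular, $b_t$ is conditionally symmetric. Since $A|\nabla_\omega\chi|\le1/M\le w_\omega$,
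$$|\nabla_\omega\xi_l|\le5w_\omega.\tag{4}$$
On $U_K$, the second derivatives of $\xi_l$ are at most a constant times
$$\frac{AL}{\Delta^2}+\frac W\Delta+\frac{W^2}A+\frac{LW^2}{D}\lesssim\frac{L^3W^2}{\rho_t}.$$
Therefore, everywhere on $Q$,
$$|\nabla_\omega\nabla_{\omega'}b_t|\lesssim L^4W^2/\rho_t.\tag{5}$$

*Comparing the weights with the gradient:* Let $z\in U_K$. The segment from $c$ to $z$ has length at most $2^{i+1}/\Gamma$. Along it, $\rho_u\ge\rho_{t+1}\ge2^{i-1}$ for all $u>t$. Applying (2) and (5) to the earlier steps gives
$$|a_{t+1}(z,\omega)-a_{t+1}(c,\omega)|\lesssim ML^4W^2/\Gamma\le L^{-2}.$$
For large $n$ the left side is thus at most $1/M$. So in every outcome,
$$w_\omega\le|a_{t+1}(z,\omega)|+2/M\qquad\text{for all }z\in U_K.\tag{6}$$

*Bounding the expansion and the stretch:* Fix $z$ and $\omega$, and omit them from the notation. Condition on the earlier steps and on the cores of step $t$. The increment $\zeta=a_t-a_{t+1}$ is zero unless $z$ lies in some $U_K$. In that case, (4) shows that $\zeta$ is a sum of $N$ independent centered variables bounded by $5\kappa w/\sqrt N$. Hoeffding's inequality gives $\Pr[|\zeta|>v]\le2M^{-v^2/w^2}$, and integration gives $\mathbb E(|\zeta|-w)_+\le w/M$. Because $\zeta$ is centered, (6) implies
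$$\begin{aligned}\mathbb E|a_{t+1}+\zeta|&\le|a_{t+1}|+2\,\mathbb E(|\zeta|-|a_{t+1}|)_+\\&\le|a_{t+1}|+\frac{2w}M+\frac4M\le\Big(1+\frac2M\Big)|a_{t+1}|+\frac8M.\end{aligned}$$
Similarly, $\mathbb E\zeta^2\le25\kappa^2w^2\le(a_{t+1}^2+1)/\log M$.

Now remove the conditioning. In one step, $\mathbb E|a_t|+4$ grows by a factor of at most $1+2/M$, and $\mathbb Ea_t^2+1$ by a factor of at most $1+1/\log M$. Hence, for all $t,z,\omega$,
$$\mathbb Ea_t=1,\qquad\mathbb E|a_t|\le5e^2,\qquad\mathbb Ea_t^2\le2e^{M/\log M}=W/2.\tag{7}$$
By (2), $\Phi_0$ has expansion $5e^2$. By (4), its stretch is at most $1+5\kappa M\sqrt NW\le\Lambda$.

The cores of step $t$ are independent of $\Phi_{t+1}$, and $\min\{W,|a|\}\ge|a|-a^2/W$. So (7) also shows that the weights of each core satisfy
$$1/2\le\mathbb E[w_\omega\mid\text{cores of step }t]\le40.\tag{8}$$

*Separating a regular pair:* Let $(x,y)$ be regular with index $t$. The later perturbations are conditionally centered and $b_t$ is conditionally symmetric, so
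$$\mathbb E|\Phi_0(x)-\Phi_0(y)|\ge\mathbb E|\Phi_t(x)-\Phi_t(y)|\ge\kappa\,\mathbb E|b_t(x)-b_t(y)|.\tag{9}$$
Take $i$ with $2^i\le\rho_{t+1}(y)<2^{i+1}$. By (3), $4Wd(x,y)\le\Delta_i/(4M)$. Since also $\rho_t(y)\le d(x,y)$, we have $y\in X_{t,i}$. So with probability at least $1/6$, the point $y$ lies in a core $K$.

Condition on such a choice of cores and on the earlier steps. Then $\chi(x)=\chi(y)=1$, and $P$ contains both $x$ and $B(y,\rho_t(y))$. Let $\bar d$ be the average of $d_w(y,p)$ over $p\in B(y,\rho_t(y))$. We claim that
$$\mathbb E|b_t(x)-b_t(y)|\gtrsim\sqrt{M/L}\,\big(d_w(x,y)-2C_1\bar d\big).\tag{10}$$

We may assume that the right side is positive. At least half of $B(y,\rho_t(y))$, and hence at least $m$ points, lie within $d_w$-distance $2\bar d$ of $y$. So Lemma 2 applies, and $\mathbb E|h_l(x)-h_l(y)|^2\gtrsim(M/L)\,d_w(x,y)^2$.

Put $v_l=|\varphi_l(x)-\varphi_l(y)|$. We have $\epsilon_x+\epsilon_y\le3d(x,y)/L^2\le3d_w(x,y)/L$. Claim 5 therefore gives
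$$|h_l(x)-h_l(y)|-12d_w(x,y)/L\le v_l\le4d_w(x,y)\le A.$$
Let $Y_l=\xi_l(x)-\xi_l(y)$ and $\sigma^2=\mathbb EY_l^2$. Averaging $Y_l^2$ over $\vartheta_l$ alone gives $2A^2\sin^2(v_l/(2A))\ge v_l^2/4$. Thus $\sigma\gtrsim\sqrt{M/L}\,d_w(x,y)$, and $|Y_l|\le v_l\lesssim\sigma\sqrt N$.

It follows that $b_t(x)-b_t(y)=N^{-1/2}\sum_lY_l$ has second moment $\sigma^2$ and fourth moment $O(\sigma^4)$. By Hölder's inequality its expected absolute value is $\Omega(\sigma)$. This proves (10).

Now average (10) over the earlier steps. By (8),
$$\mathbb E\big[d_w(x,y)-2C_1\bar d\,\big]\ge d(x,y)/2-80C_1\rho_t(y)\ge d(x,y)/4.$$
Together with (9), this gives $\mathbb E|\Phi_0(x)-\Phi_0(y)|\gtrsim\kappa\sqrt{M/L}\,d(x,y)$. Multiplying $\Phi_0$ by $O(\sqrt{L\log M/M})$ proves the lemma. ■

### 3.4. Critical Pairs

We use the following smoothing lemma, which is proved in Section 4.

**Lemma 6.** *Let $(Y,d)$ be a finite metric space. Let $u$ map $Y$ into a Hilbert space, with $\|u(x)-u(y)\|\le1+d(x,y)$ for all $x,y$. There is a map $\tilde u$ from $Y$ into the convex hull of $u(Y)$ such that for all $x,y\in Y$,*
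$$\|\tilde u(x)-u(x)\|\lesssim1,\qquad\|\tilde u(x)-\tilde u(y)\|\lesssim\sqrt{1+\log\frac{|B_Y(x,6)|}{|B_Y(x,1/4)|}}\;d(x,y).$$

*Proof of Lemma 4:* Below, $r$ and $\rho$ are integer powers of two. Put
$$g_\rho(x)=\log\frac{|B(x,6\rho)|}{|B(x,\rho/4)|},\qquad G_r(x)=\sum_{r/\Lambda^4\le\rho\le r/\Lambda^3}g_\rho(x).$$
Telescoping gives $\sum_\rho g_\rho(x)\le5L$. Norms on $\mathbb R^I$ are taken with respect to the uniform probability measure on the $I$ coordinates.

*Hashing:* Fix $r$. Following [14], let $e_\omega$ be independent Poisson variables with means $\mu_\omega/r$, and consider the bit $\sum_\omega e_\omega x_\omega\bmod2$. It differs at $x$ and $y$ with probability
$$p(x,y)=\tfrac12\big(1-e^{-2d(x,y)/r}\big)\le d(x,y)/r.$$
Take $I=O(L\Lambda^4)$ independent bits, with the same $I$ for every $r$. By the Chernoff bound, some outcome gives a map $u:X\to\{0,1\}^I$ such that for all $x,y$,
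$$p(x,y)/2-\Lambda^{-4}\le\|u(x)-u(y)\|_1\le2p(x,y)+\Lambda^{-4}.\tag{11}$$

*Smoothing the hash:* Let $r/\Lambda^4\le\rho\le r/\Lambda^3$. Since $u$ is Boolean, (11) gives $\|u(x)-u(y)\|_2^2\le2(d(x,y)+\rho)/r$. Apply Lemma 6 to the metric $d/\rho$ and the map $\sqrt{r/(2\rho)}\,u$, and scale back. We obtain $\tilde u:X\to[0,1]^I$ with
$$\|\tilde u(x)-u(x)\|_2\lesssim\sqrt{\frac\rho r},\qquad\|\tilde u(x)-\tilde u(y)\|_2\lesssim\sqrt{\frac\rho r}\,\sqrt{1+g_\rho(x)}\;\frac{d(x,y)}\rho.$$

Let $\psi_\rho$ be obtained by applying $\phi(a)=3a^2-2a^3$ to each coordinate of $\tilde u$. For $a\in[0,1]$ and $b\in\{0,1\}$ we have
$$|\phi(a)-b|\le3(a-b)^2,\qquad|\phi'(a)|\le6|a-b|.$$
The first inequality gives $\|\psi_\rho(x)-u(x)\|_1\lesssim\rho/r$. When $d(x,y)\le\rho$, the second inequality and Cauchy-Schwarz give
$$\begin{aligned}\|\psi_\rho(x)-\psi_\rho(y)\|_1&\le6\|\tilde u(x)-\tilde u(y)\|_2\big(\|\tilde u(x)-u(x)\|_2+\|\tilde u(y)-u(x)\|_2\big)\\&\lesssim\sqrt{1+g_\rho(x)}\;d(x,y)/r.\end{aligned}$$
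When $d(x,y)>\rho$, the final bound follows from (11) and the triangle inequality.

Let $v_r:X\to[-1,1]^I$ be the average of $2\psi_\rho-1$ over the $\log_2\Lambda+1$ values of $\rho$. By concavity of the square root, for all $x,y$,
$$\|v_r(x)-v_r(y)\|_1\lesssim\Big(1+\sqrt{\frac{G_r(x)}{\log\Lambda}}\Big)\frac{d(x,y)}r.\tag{12}$$
Moreover, $v_r(x)$ is within $O(\Lambda^{-3})$ of the sign vector $2u(x)-1$. If $r/\Lambda^2\le d(x,y)\le2C_2r$, then $p(x,y)\gtrsim d(x,y)/r$. For such pairs and every $\lambda\in[0,1]$, (11) gives
$$\|v_r(y)-\lambda v_r(x)\|_1\ge\|u(x)-u(y)\|_1-O(\Lambda^{-3})\gtrsim d(x,y)/r.\tag{13}$$

*Selecting the scales:* For an integer $j$, let $\eta_j:[0,\infty)\to[0,\Lambda^{j+1}]$ be a $2$-Lipschitz function that is the identity on $[\Lambda^j,\Lambda^{j+1}]$ and vanishes outside $[\Lambda^j/2,2\Lambda^{j+1}]$. The function
$$R_j(x)=\max_{1\le t\le M}\eta_j(\rho_t(x))$$
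is $2$-Lipschitz. Fix a Lipschitz $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $[1/2,4]$. For $\Lambda^j\le r\le\Lambda^{j+1}$, put
$$\chi_{j,r}=\theta(R_j/r),\qquad f_{j,r}=r\,\chi_{j,r}\,v_r.$$
Let $F$ be a uniformly random coordinate of $\sum_{j,r}\sigma_{j,r}f_{j,r}$, where the $\sigma_{j,r}$ are independent signs.

Say that $(j,r)$ is *used at* $x$ if $\chi_{j,r}(x)\ne0$. At most $2M$ indices $j$ have $R_j(x)>0$, and each has at most four values of $r$ in use. Each $\rho$ occurs in $G_r$ for $O(1)$ of the pairs used at $x$. Hence the sum of $G_r(x)$ over these pairs is $O(L)$.

If $(j,r)$ is used at $x$, then
$$\|f_{j,r}(x)-f_{j,r}(y)\|_1\le r|\chi_{j,r}(x)-\chi_{j,r}(y)|+r\|v_r(x)-v_r(y)\|_1.$$
The first term is $O(d(x,y))$, and the second is bounded by (12). For pairs used at $y$, exchange the roles of $x$ and $y$. By Cauchy-Schwarz,
$$\sum_{j,r}\|f_{j,r}(x)-f_{j,r}(y)\|_1\lesssim\Big(M+\sqrt{\frac{ML}{\log\Lambda}}\Big)d(x,y).$$
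This bounds the expansion of $F$. Each coordinate of a vector is at most $I$ times its norm, so the stretch is $O(IL)=O(L^2\Lambda^4)$.

Finally, let $(x,y)$ be critical with index $t$. Take $j$ with $\Lambda^j\le\rho_t(y)<\Lambda^{j+1}$, so that $\rho_t(y)\le R_j(y)\le\Lambda^{j+1}$. Take $r$ with $r\le R_j(y)<2r$. Then $\chi_{j,r}(y)=1$ and $r/\Lambda^2\le d(x,y)\le2C_2r$. Averaging over the other signs and using (13), we get
$$\mathbb E|F(x)-F(y)|\ge\|f_{j,r}(x)-f_{j,r}(y)\|_1\gtrsim d(x,y).$$
Multiplying $F$ by an absolute constant proves the lemma. ■

## 4. LIPSCHITZ APPROXIMATION BY RANDOM WALKS

It remains to prove Lemma 6. Duality produces a reversible Markov chain, as in [4], and we average $u$ along this chain. The main point is that the chain does not travel far.

*Proof of Lemma 6:* Write $B$ for balls in $Y$, and let $g(x)=\log(|B(x,6)|/|B(x,1/4)|)$. Call distinct points $x,y$ *close* if $d(x,y)\le1/100$. For such a pair, put
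$$\ell(x,y)=20\,d(x,y)\sqrt{1+\min\{g(x),g(y)\}}.$$
Take a positive integer $\nu$ with $\nu\ell(x,y)\ge1$ for all close pairs. Form a graph on a vertex set $V\supseteq Y$ by joining each close pair with its own path of $\lceil\nu\ell(x,y)\rceil$ edges. Give each new vertex a *home*, namely one endpoint of its path. Each point of $Y$ is its own home. Extend $u$ to $V$ by using the value at the home.

It suffices to find a map $\tilde u$ from $V$ into the convex hull of $u(Y)$ that stays within $O(1)$ of $u$ and changes by $O(1/\nu)$ along each edge. Summing along paths then gives the Lipschitz bound for close pairs. For other pairs it follows from $\|\tilde u-u\|\lesssim1$.

*Passing to a Markov chain:* By the minimax theorem, it suffices to prove the following. For all nonnegative vertex weights $\alpha_v$ and edge weights $\beta_{vv'}$ of total sum $1$, some such map $\tilde u$ satisfies
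$$\sum_v\alpha_v\|\tilde u(v)-u(v)\|^2+\nu^2\sum_{\{v,v'\}}\beta_{vv'}\|\tilde u(v)-\tilde u(v')\|^2\lesssim1.\tag{14}$$
By continuity we may assume that all $\alpha_v>0$.

Put $\pi_v=\alpha_v+2\sum_{v'}\beta_{vv'}$, so that $\pi(V)\le4$. Let $T$ be the Markov chain that moves from $v$ to a neighbor $v'$ with probability $\beta_{vv'}/\pi_v$, and otherwise stays. It is self-adjoint on $L_2(\pi)$, with spectrum in $[0,1]$. Let $K=\nu^2$ and $\tilde u=T^Ku$, and set
$$\mathcal E=\langle u,(1-T^K)u\rangle_\pi=\tfrac12\sum_{v,v'}\pi_vT^K(v,v')\|u(v)-u(v')\|^2.$$
The two terms of (14) are at most $\langle u,(1-T^K)^2u\rangle_\pi$ and $K\langle u,T^{2K}(1-T)u\rangle_\pi$. For $\lambda\in[0,1]$, both $(1-\lambda^K)^2$ and $K\lambda^{2K}(1-\lambda)$ are at most $1-\lambda^K$. So both terms are at most $\mathcal E$, and it remains to show that $\mathcal E\lesssim1$.

We use the Carne-Varopoulos bound [9], [24]. If $U,U'\subseteq V$ are at graph distance $\nu\delta$, then
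$$\langle\mathbf 1_U,T^K\mathbf 1_{U'}\rangle_\pi\le2\sqrt{\pi(U)\pi(U')}\,e^{-\delta^2/2}.\tag{15}$$
Indeed, $T^K$ is an average of Chebyshev polynomials in $T$, whose degree is distributed as the absolute value of a sum of $K$ random signs. Each of these operators has norm at most $1$, and those of degree below $\nu\delta$ contribute zero.

*Partitioning into cells:* Among the points of $Y$ not yet assigned, choose $c_i$ maximizing $|B(c_i,1/2)|$. Let the cell $A_i$ consist of the unassigned points of $B(c_i,1)$. Repeat until $Y$ is exhausted. Put
$$n_i=|B(c_i,1/2)|,\qquad\gamma_i=|B(c_i,4)|/n_i\ge1.$$
By construction, $|B(y,1/2)|\le n_i$ for all $y\in A_i$. The balls $B(c_i,1/2)$ are disjoint, so
$$\sum_{j:\ d(c_i,c_j)\le3}\frac{n_j}{n_i\gamma_i}\le1.\tag{16}$$

Let $V_i$ be the set of vertices with home in $A_i$, and let $\nu\delta_{ij}$ be the graph distance from $V_i$ to $V_j$. For $v\in V_i$ and $v'\in V_j$ we have $\|u(v)-u(v')\|\le3+d(c_i,c_j)$. The pairs of cells with $d(c_i,c_j)\le3$ therefore contribute $O(1)$ to $\mathcal E$ in total. For the other pairs, use (15) together with
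$$2\sqrt{\pi(V_i)\pi(V_j)}\le\pi(V_i)\frac{n_j}{n_i}+\pi(V_j)\frac{n_i}{n_j}.$$
By symmetry, it is then enough to prove that for every $i$,
$$\sum_{j:\ d(c_i,c_j)>3}\big(3+d(c_i,c_j)\big)^2\,\frac{n_j}{n_i}\,e^{-\delta_{ij}^2/2}\lesssim1.\tag{17}$$

*Charging growth to path length:* Fix $j$ in this sum with $\delta_{ij}<\infty$, and take a shortest path from $V_i$ to $V_j$. Let $z_0\in A_i$ and $z^*\in A_j$ be the homes of its endpoints. Since $d(z_0,z^*)>1$, the path contains points of $Y$. List them in order. Consecutive points are close, the first is within $1/100$ of $z_0$, and the last is within $1/100$ of $z^*$.

Going along the list, let $z_{h+1}$ be the first subsequent point at distance more than $1/8$ from $z_h$. Let $z_H$ be the last point so obtained. Then $H\ge1$, $d(z_h,z_{h+1})\le1/4$ and $d(z_H,z^*)\le1/4$. For $h<H$, let $i_h$ be the index of the cell containing $z_h$, and put $i_H=j$. Thus $i_0=i$, the centers of consecutive cells are within distance $3$, and $d(c_i,c_j)\le3H$.

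The part of the list that leads to $z_{h+1}$ has total $d$-length at least $1/10$ and stays in $B(z_h,1/4)$. Each of its points $y$ satisfies
$$|B(y,1/4)|\le|B(z_h,1/2)|\le n_{i_h},\qquad B(y,6)\supseteq B(c_{i_h},4),$$
and hence $g(y)\ge\log\gamma_{i_h}$. By the definition of $\ell$,
$$\delta_{ij}\ge2\sum_{h<H}\sqrt{1+\log\gamma_{i_h}},\qquad\text{so}\qquad e^{-\delta_{ij}^2/2}\le e^{-2H}\prod_{h<H}\gamma_{i_h}^{-1}.$$
The term of (17) with index $j$ is therefore at most
$$(3+3H)^2e^{-2H}\prod_{h<H}\frac{n_{i_{h+1}}}{n_{i_h}\gamma_{i_h}}.$$
Different indices $j$ give different sequences $(i_0,\dots,i_H)$. For each $H$, (16) shows that the products sum to at most $1$ over all such sequences. So the sum in (17) is at most $\sum_{H\ge1}(3+3H)^2e^{-2H}=O(1)$. This proves the lemma, and completes the proofs of Theorems 1 and 2. ■
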